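\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\DS}{\mathrm{DS}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\prior}{\mathrm{prior}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}

\title{Removing the labels from machine learning-augmented\\ hybrid simulation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

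\begin{abstract}
We study whether the unresolved part of a hybrid simulation can be learned without labels. The data are $N$ snapshots of the state, with no times, no ordering and no values of the unresolved variable. The only training objective is the distribution shift along short simulations started at the snapshots. For nonlinear dynamics in which the unresolved term acts transversally to the data manifold, we prove that every smooth model with a small shift is accurate. If the model and the manifold are $C^s$ and the initial conditions have dimension $d$, a new simulation errs by more than $\eps$ with probability at most $N^{-1+o(1)}\eps^{-\kappa}$, where $\kappa=\max\{d/s,(d+1)/(s+1)\}$. For every nondegenerate resolved model we prove a matching lower bound, valid even when exact labels, times and initial conditions are supplied. Labels therefore do not improve the minimax exponent of the simulation error. The label-free guarantee is in fact polynomially better than the worst-case guarantee for least squares on exact labels. For the error in the unresolved model itself, labels do not improve the exponent when $d\le s$, whereas they can for every integer $d>s$.
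\end{abstract}

\noindent\textbf{Key words.} hybrid simulation, distribution shift, closure modeling, unlabeled data, minimax rates

\smallskip
\noindent\textbf{MSC codes.} 62G05, 62C20, 37M05, 65L70

\section{Introduction}

Many simulations couple a known, resolved model to a term that is unknown or expensive to compute, such as a pressure, a stress or a reaction rate. In machine learning-augmented hybrid simulation (MLHS) this unresolved term is replaced by a learned surrogate. The surrogate is usually fitted to labels, that is, to values of the unresolved term at sampled states. Labels are often the costly part of the data, since they require either the expensive solver or measurements that are finely resolved in time.

Zhao and Li~\cite{ZL} studied a weakness of such surrogates. The simulated state drifts away from the manifold that carries the training data, and the surrogate is then unreliable. They measure this distribution shift by the reconstruction error of an autoencoder, and they add to the least squares loss a penalty on the component of the simulated velocity normal to the manifold. They prove error bounds for linear dynamics. In their nonlinear experiments, the shift and the simulation error rise and fall together. Their penalty contains no labels, which suggests the following question: \emph{If we discard the labels and minimize the distribution shift alone, how much simulation accuracy do we lose?}

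We show that, at the level of minimax exponents, nothing is lost when the unresolved term acts transversally to the data manifold. This condition is generic when the number of unresolved variables plus twice the dimension of the manifold is at most the state dimension. Let the dynamics and the manifold be $C^s$, and let the initial conditions have dimension $d$, which may be fractional. From $N$ unordered snapshots, every model in the smoothness class that has no shift along short simulations attains the trajectory error
\begin{equation}\label{eq:rate}
N^{-\min\left\{\frac sd,\ \frac{s+1}{d+1}\right\}+o(1)}
\end{equation}
for all but a vanishing fraction of initial conditions (Theorem~\ref{thm:upper}). No method has a better exponent, even if it receives the exact label, time and initial condition of each snapshot (Theorem~\ref{thm:minimax}). By comparison, least squares on exact labels guarantees only $N^{-s/(d+1)}$, with or without the penalty of~\cite{ZL} (Proposition~\ref{prop:ols}). Labels can still help to estimate the unresolved term itself, and Theorem~\ref{thm:prior} locates the threshold at $d=s$.

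Several lines of work are related. Tompson et al.~\cite{Tompson} train a pressure solver without labels by penalizing the divergence, so in their case the constraint is known in advance. Dynamics have been learned without time stamps by likelihood methods~\cite{HS}, by matching distributions when the initial conditions and the law of the sampling times are known~\cite{Zeng}, and by matching invariant measures~\cite{BMY,CDGZ}. These methods use the law of the data, while we use only its support. Minimax rates for nonparametric differential equations are known for noisy, time-stamped trajectories~\cite{Schotz,Henneuse}. In imitation learning, policies have been trained from states alone~\cite{Sun} and from an estimated support~\cite{RED}, and known transitions allow one to improve on supervised cloning in finite models~\cite{Raj}. The closest geometric result is that of Aamari and Levrard~\cite{AL}. For a general $C^s$ manifold of dimension $d+1$, they obtain the minimax rates $N^{-s/(d+1)}$ for the manifold and $N^{-(s-1)/(d+1)}$ for its tangent spaces, in the uniform norm and up to logarithms. Inserting either estimate into Gronwall's inequality falls short of~\eqref{eq:rate}. The gain comes from fitting the manifold and the dynamics together. We know of no earlier result showing that a distribution shift objective alone attains the supervised minimax exponent for a hybrid simulation.

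Section~\ref{sec:form} sets up the problem. Section~\ref{sec:theory} gives the algorithm and its error bound, starting from the linear case. Section~\ref{sec:opt} contains the lower bounds and the comparison with labeled training. A sampling lemma is proved in the appendix.

\section{Mathematical formulation of MLHS without labels}\label{sec:form}

\subsection{The resolved and unresolved components}

We consider the dynamics
\begin{equation}\label{eq:dyn}
\dot u=L(u,y)=f(u)+By,\qquad y=\phi^*(u),\qquad u\in\R^m,\quad y\in\R^n .
\end{equation}
The resolved model consists of $f$ and the injective matrix $B$, and it is known. The unresolved model $\phi^*$ is unknown. Let $\Pi$ be the orthogonal projection onto $(\ran B)^\perp$, and write $u=(x,v)$ with $x=\Pi u$ and $v\in\ran B$. Whatever surrogate is used, the simulation satisfies
\begin{equation}\label{eq:x}
\dot x=\Pi f(u).
\end{equation}

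Fix integers $1\le k\le s$, a real number $d>0$, a bound $\Lambda\ge1$, a horizon $T>0$ and a rollout length $\tau>0$, which may be arbitrarily short. The norm $\|\cdot\|_{C^s}$ is the largest supremum norm of a derivative of order $0,\dots,s$. The hypothesis class is
\[
\cH=\{\phi\in C^s(\R^m;\R^n):\|\phi\|_{C^s}\le\Lambda\}.
\]
We write $\Phi_t^\phi$ for the flow of $f+B\phi$, and abbreviate $\Phi_t=\Phi_t^{\phi^*}$ and $\wh\Phi_t=\Phi_t^{\wh\phi}$.

\begin{assumption}\label{ass:main}
We have $\|f\|_{C^s}<\infty$ and $\phi^*\in\cH$. The initial distribution $\rho_0$ has support $Z\subset\{|z|\le\Lambda\}$. For every $r\in(0,1]$, the set $Z$ can be covered by at most $\Lambda r^{-d}$ closed balls of radius $r$.
\end{assumption}

An unbounded $f$ is treated by a cutoff outside the region of interest. No density is assumed for $\rho_0$, and $Z$ may be a fractal attractor. The constants $c,C>0$ change from line to line. They may depend on $f,B,s,k,d,\Lambda,T,\tau$ and on an exponent $\delta$ introduced below, but never on $N,\eps,\phi^*$ or $\rho_0$.

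\subsection{Snapshots and distribution shift}

Let $(t_i,z_i)$, $i=1,\dots,N$, be independent with law $\mathrm{Unif}[0,T]\otimes\rho_0$, where $N\ge3$. The learner sees only the snapshots
\[
u_i=\Phi_{t_i}(z_i).
\]
It sees neither $t_i$, nor $z_i$, nor the label $y_i=\phi^*(u_i)$. For a test initial condition $z$, the a posteriori and a priori errors of a surrogate $\wh\phi$ are
\[
E_{\post}(z)=\max_{0\le t\le T}|\wh\Phi_t(z)-\Phi_t(z)|,\qquad
E_{\prior}(z)=\max_{0\le t\le T}|(\wh\phi-\phi^*)(\Phi_t(z))| .
\]

As in~\cite{ZL}, the distribution shift is measured by a learned indicator $F\ge0$ that should vanish on the data manifold. We require it to detect displacements in the directions in which the surrogate acts.

\begin{definition}\label{def:F}
A continuous $F:\R^m\to[0,\infty)$ is a \emph{transversal indicator}, written $F\in\cF_k$, if the following holds. For every closed ball $U$ of radius $1/\Lambda$ there is $h:(\ran B)^\perp\to\ran B$ with $\|h\|_{C^k}\le\Lambda$ and
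\begin{equation}\label{eq:F}
\min\{1,|v-h(x)|\}\le\Lambda F(u)\qquad\text{for all }u=(x,v)\in U .
\end{equation}
\end{definition}

The simplest example is $F(u)=|v-h(x)|$, the reconstruction error of the autoencoder with encoder $\Pi$ and decoder $x\mapsto(x,h(x))$. The next proposition gives the geometric meaning of the condition and shows why some such condition is needed.

\begin{proposition}\label{prop:geom}
Let $M\subset\R^m$ be a compact $C^k$ submanifold of dimension $l$, possibly with boundary.
\begin{enumerate}
\item[(i)] If $T_uM\cap\ran B=\{0\}$ for all $u\in M$, then $\dist(\cdot,M)\in\cF_k$ for large $\Lambda$.
\item[(ii)] If $k\ge2$ and $n+2l\le m$, the hypothesis of (i) holds for almost every $B$.
\item[(iii)] Let $M$ be smooth, without boundary, and invariant under \eqref{eq:dyn}. Suppose that $T_uM\cap\ran B\neq\{0\}$ on a nonempty open subset of $M$, as it must be if $n+l>m$. Then $M$ is also invariant for models that differ from $\phi^*$ on $M$ and are arbitrarily close to it in $C^s$.
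\end{enumerate}
\end{proposition}

\begin{proof}
(i) The map $\Pi|_M$ is an immersion. By compactness there are finitely many compactly supported $C^k$ maps $h$ such that, for large $\Lambda$, every subset of $M$ of diameter at most $4/\Lambda$ lies on the graph of one of them. Given $U$, choose $h$ for the part of $M$ in the concentric ball of twice the radius. If $\dist(u,M)\ge1/\Lambda$, then \eqref{eq:F} is trivial. Otherwise a nearest point to $u$ lies on this graph, so $|v-h(x)|\le(1+\mathrm{Lip}\,h)\dist(u,M)$.

(ii) We use Whitney's dimension count. The tuples $(B,y,u,w)$ with $|y|=1$, $w\in T_uM$ and $By=w$ form a $C^1$ manifold of dimension $mn-m+(n-1)+2l<mn$. Its projection to the space of matrices is a null set.

(iii) The dimension of $T_uM\cap\ran B$ is upper semicontinuous, so it is a positive constant on a smaller open set. There these spaces form a smooth bundle. Take a nonzero compactly supported section $B\psi$, extend $\psi$ to $\R^m$ with compact support, and add a small multiple of it to $\phi^*$.
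\end{proof}

\subsection{Examples of hybrid simulation problems}

In the projection method for periodic incompressible flow, $\ran B$ consists of discrete gradients. These are orthogonal to the divergence-free fields, so $F(u)=|v|$ is a transversal indicator that is known in advance. If an unknown forcing or reaction enters through a few directions of a large system with low-dimensional data, the indicator is unknown, and Proposition~\ref{prop:geom}(ii) shows that transversality is the generic case. An unrestricted coarse-to-fine correction has $B=I$. It falls under Proposition~\ref{prop:geom}(iii) and is outside our theory.

For two negative results we use a benchmark with integer $d$ and $T=1$:
\begin{equation}\label{eq:bench}
u=(a,\xi,v)\in\R\times\R^d\times\R,\qquad \dot a=1,\quad\dot\xi=0,\quad\dot v=y .
\end{equation}
Given a function $h(a,\xi)$, we set $\phi^*=\partial_ah$ and let $\rho_0$ be the law of $(0,\xi,h(0,\xi))$, with $\xi$ uniform on $[0,1]^d$. The indicator $|v-h(a,\xi)|$ vanishes on all trajectories, and the snapshots are $(t_i,\xi_i,h(t_i,\xi_i))$.

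\section{Theoretical analysis and algorithm}\label{sec:theory}

\subsection{Linear dynamics and motivation of the label-free estimator}

Let $f(u)=Au$ and $\phi^*(u)=C^*u$, and let the data span an invariant subspace $V\ne\{0\}$. Writing $P$ for orthogonal projections, we have
\[
P_{V^\perp}(A+BC)P_V=P_{V^\perp}B\,(C-C^*)P_V .
\]
The tangent-space penalty therefore determines $C$ on $V$ exactly when $V\cap\ran B=\{0\}$. This is the classical description of the feedbacks that keep a subspace invariant~\cite{Wonham}. In this case the explicit estimator in~\cite[Section~3]{ZL} tends to $-(P_{V^\perp}B)^\dagger AP_V$ as the penalty strength grows, and the labels disappear from the formula.

Finitely many snapshots determine a subspace, but they do not determine a nonlinear manifold. The shift must then be controlled between the snapshots as well. This can be done without new data, because an objective with no labels can be evaluated at simulated states.

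\subsection{Algorithm in the general form}

For $\phi\in\cH$ and $F\in\cF_k$, define
\begin{equation}\label{eq:loss}
\DS(\phi,F)=\max_{1\le i\le N}\ \max_{0\le t\le\tau}F\big(\Phi^\phi_t(u_i)\big).
\end{equation}
If $F$ is continuously differentiable along a rollout $\wh u(t)=\Phi_t^\phi(u_i)$, then
\[
F(\wh u(t))=F(u_i)+\int_0^t\nabla F(\wh u)^TL(\wh u,\phi(\wh u))\,dt' .
\]
Thus \eqref{eq:loss} combines the two unlabeled terms of~\cite{ZL}, namely the reconstruction error and the tangent-space residual. The second is now integrated along a short simulation.

\begin{algorithm}[ht]
\caption{MLHS without labels}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Snapshots $u_1,\dots,u_N$, resolved model $(f,B)$, rollout length $\tau$, tolerance $\eps$.
\STATE For a candidate $(\phi,F)\in\cH\times\cF_k$, simulate from each $u_i$ for time $\tau$ and evaluate \eqref{eq:loss}.
\STATE Optimize $\phi$ and $F$ jointly until $\DS(\phi,F)\le\eps$.
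\ENSURE The surrogate $\wh\phi=\phi$.
\end{algorithmic}
\end{algorithm}

The minimum of \eqref{eq:loss} is zero under the following form of the manifold hypothesis:
\begin{equation}\label{eq:real}
\text{some }F^*\in\cF_k\text{ vanishes on }\Phi_t(Z)\text{ for all }0\le t\le T+\tau .
\end{equation}

\subsection{Interpretation and analysis of the algorithm}

The error bound holds for every pair that meets the tolerance, regardless of how it was found.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:main} hold, let $\delta>0$ and $\eps\in(0,1]$, and put
\begin{equation}\label{eq:kappa}
\kappa=\max\Big\{\frac dk,\ \frac{d+1}{s+1}\Big\}.
\end{equation}
There is a nonrandom Borel set $Z'\subset Z$ with $\rho_0(Z\setminus Z')\le CN^{\delta-1}\eps^{-\kappa}$ such that the following holds with probability at least $1-CN^{-2}$. Every $(\wh\phi,F)\in\cH\times\cF_k$ with $\DS(\wh\phi,F)\le\eps$ satisfies
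\[
E_{\post}(z)\le CN^\delta\eps,\qquad E_{\prior}(z)\le CN^\delta\eps^{s/(s+1)}\qquad\text{for all }z\in Z'.
\]
\end{theorem}

Down to the statistical resolution $N^{-1/\kappa}$, the simulation error is thus at most the training shift, up to a factor $CN^\delta$. For $k=s$ this gives \eqref{eq:rate}. The case $k=1$ is allowed, although no modulus of continuity is then available for the tangent spaces.

The exponent comes from the fact that a trajectory has one more time derivative than its vector field. To exploit this, we need an error function that has this extra regularity and is controlled at the snapshots. The function we construct does not vanish at the snapshots. The resolved equation \eqref{eq:x} only forces its value there to be smaller than its time average. The following lemma, proved in Appendix~\ref{app}, shows that this is enough.

\begin{lemma}\label{lem:samp}
Let $1\le k\le\bar s$ be integers, $A\ge1$, $\delta>0$, $\eps\in(0,1]$ and $\bar\kappa=\max\{d/k,(d+1)/\bar s\}$. Let $\rho_0$ satisfy Assumption~\ref{ass:main}, let $W\subset Z$ be Borel, and put $\Omega=\{|z|\le\Lambda+2\}$. Let $(t_i,z_i)$, $i\le N$, be i.i.d.\ with a law that dominates $A^{-1}dt\otimes\rho_0$ on $[0,1)\times W$.

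There is a nonrandom Borel set $W'\subset W$ with $\rho_0(W\setminus W')\le CN^{\delta-1}\eps^{-\bar\kappa}$ such that the following holds with probability at least $1-N^{-2}$. Every $g:[0,1]\times\Omega\to\R^m$ that has continuous derivatives
\begin{equation}\label{eq:mixed}
|\partial_t^a\partial_z^\alpha g|\le A\qquad(|\alpha|\le k,\quad a+|\alpha|\le\bar s)
\end{equation}
and obeys
\begin{equation}\label{eq:half}
|g(t_i,z_i)|\le\frac12\int_0^1|g(t,z_i)|\,dt+A\eps\qquad\text{whenever }(t_i,z_i)\in[0,1)\times W
\end{equation}
satisfies $|g|\le CN^\delta\eps$ on $[0,1]\times W'$. Here $C$ depends only on $m,k,\bar s,d,\Lambda,A,\delta$.
\end{lemma}

We also use the Landau--Kolmogorov inequality. On an interval whose length is bounded below, and for $0\le a\le b$,
\begin{equation}\label{eq:LK}
\|\varphi^{(a)}\|_\infty\le C\big(\|\varphi\|_\infty+\|\varphi\|_\infty^{1-a/b}\|\varphi^{(b)}\|_\infty^{a/b}\big).
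\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Both errors are bounded by a constant, so we may assume $\eps<1/\Lambda$. Let $K\ge1$ bound the supremum norms and Lipschitz constants of $f$, of $f+B\phi$ for all $\phi\in\cH$, and of all $h$ with $\|h\|_{C^k}\le\Lambda$.

\emph{Step 1: localization.} Divide $[0,T]$ into a bounded number of windows of equal length
\[
\sigma\le\min\{\tau,\ (16K^2)^{-1},\ (8K\Lambda)^{-1}\},
\]
and divide $Z$ into a bounded number of Borel pieces of diameter at most $e^{-KT}/(4\Lambda)$. Within a window, two solutions of the learned equation separate by a factor of at most $e^{K\sigma}<2$, in either direction of time.

Fix a window $I=[t_-,t_+]$, a piece $W$ and a point $z_W\in W$. For $t\in I$ and $z\in W$,
\begin{equation}\label{eq:near}
|\wh\Phi_{t_+-t}(\Phi_t(z))-\Phi_{t_+}(z_W)|\le2K\sigma+\frac1{4\Lambda}\le\frac1{2\Lambda}.
\end{equation}
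Let $h$ be given by Definition~\ref{def:F} for the ball centered at $\Phi_{t_+}(z_W)$, and put $R(u)=(x,h(x))$. Since $R$ depends only on $x$,
\begin{equation}\label{eq:R}
|R(u)-R(u')|\le2K|\Pi(u-u')| .
\end{equation}
For $t\in I$ and $z\in\Omega$, define
\[
w(t,z)=\wh\Phi_{t-t_+}\big(R(\Phi_{t_+}(z))\big),\qquad g(t,z)=w(t,z)-\Phi_t(z).
\]

The flow $\Psi$ of a vector field $X$ with bounded $C^s$ norm is jointly $C^s$, and so is $\partial_t\Psi=X\circ\Psi$. Hence $\partial_t^a\partial_u^\alpha\Psi$ is continuous and bounded on bounded sets for $|\alpha|\le s$ and $a+|\alpha|\le s+1$, uniformly over our class. The map $R\circ\Phi_{t_+}$ does not depend on $t$ and is bounded in $C^k(\Omega)$. After rescaling $I$ to $[0,1]$, the function $g$ therefore satisfies \eqref{eq:mixed} with $\bar s=s+1$ and a constant $A$ independent of $(\wh\phi,F)$.

\emph{Step 2: the inequality at a snapshot.} Suppose $(t_i,z_i)\in I\times W$. Write $u(t)=\Phi_t(z_i)$ and $g(t)=g(t,z_i)$. Let $\tilde u(t)=\wh\Phi_{t-t_i}(u_i)$ be the rollout from $u_i$, and put
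\[
p=\tilde u(t_+),\qquad D=|p-R(u(t_+))| .
\]
Both $\tilde u$ and $w(\cdot,z_i)$ solve the learned equation, and their distance at $t_+$ is $D$. Since $\tilde u(t_i)=u(t_i)$, we get
\[
|g(t_i)|\le2D,\qquad|\tilde u(t)-u(t)|\le|g(t)|+2D\quad(t\in I).
\]
Both $\tilde u$ and $u$ satisfy \eqref{eq:x}, so
\[
|\Pi(p-u(t_+))|=\Big|\int_{t_i}^{t_+}\Pi\big(f(\tilde u)-f(u)\big)\,dt\Big|\le K\int_I|g|\,dt+2K\sigma D .
\]
We have $F(p)\le\eps$, because $0\le t_+-t_i\le\tau$. By \eqref{eq:near} and \eqref{eq:F}, this gives $|p-R(p)|\le\Lambda\eps$. Combining these estimates with \eqref{eq:R}, we obtain
\[
D\le\Lambda\eps+2K^2\int_I|g|\,dt+4K^2\sigma D\le\Lambda\eps+\frac1{8\sigma}\int_I|g|\,dt+\frac D4 .
\]
Therefore $|g(t_i)|\le2D\le3\Lambda\eps+\frac1{3\sigma}\int_I|g|\,dt$, which implies \eqref{eq:half} in rescaled time.

\emph{Step 3: conclusion.} In rescaled time the sampling law equals $(\sigma/T)\,dt\otimes\rho_0$ on $[0,1)\times W$. Apply Lemma~\ref{lem:samp} to each window and piece, and obtain $Z'$ by removing all the exceptional sets. With probability at least $1-CN^{-2}$, on every window we have
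\[
|g(t,z)|\le G:=CN^\delta\eps\qquad(z\in Z').
\]
Fix $z\in Z'$ and let $e(t)=|\wh\Phi_t(z)-\Phi_t(z)|$. Comparing $\wh\Phi_t(z)$ with $w(t,z)$ gives $e(t)\le2(e(t_-)+G)+G$ on $I$. Since $e(0)=0$ and the number of windows is bounded, $E_{\post}(z)\le CG$. Finally,
\[
|\partial_tg(t,z)-B(\wh\phi-\phi^*)(\Phi_t(z))|\le K|g(t,z)|,
\]
and \eqref{eq:LK} gives $|\partial_tg|\le C(G+G^{s/(s+1)})$. As $B$ is injective, the bound on $E_{\prior}$ follows.
\end{proof}

\begin{remark}\label{rem:noise}
The theorem remains true if each snapshot is perturbed arbitrarily by at most $\eps$. We may assume $\eps\le1/(4\Lambda)$. The endpoint of the perturbed rollout is within $2\eps$ of $p$, so by \eqref{eq:near} it lies in the same ball. Hence $|p-R(p)|\le C\eps$, which is all that Step~2 needs. The proof also allows any unknown density of sampling times that is bounded below on $[0,T]$.
\end{remark}

\section{Optimality and comparison with labeled training}\label{sec:opt}

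In this section $k=s$. This is the regularity of an embedded manifold swept out by a $C^s$ flow from a $C^s$ family of initial conditions. Let $\mathcal C$ be the set of pairs $(\phi^*,\rho_0)$ that satisfy Assumption~\ref{ass:main} and \eqref{eq:real}. For $\bullet\in\{\post,\prior\}$, define
\[
\mathcal R_N^\bullet(\eps)=\inf_{\wh\phi}\ \sup_{\mathcal C}\ \mathbb P\big(E_\bullet(z)>\eps\big).
\]
The probability is over the sample and an independent $z\sim\rho_0$. The infimum is over $\cH$-valued estimators that see only the snapshots. We define $\overline{\mathcal R}{}_N^\bullet(\eps)$ in the same way for estimators that see $(t_i,z_i,u_i,y_i)_{i\le N}$ without noise.

\subsection{Labels do not improve the simulation exponent}

For a lower bound, the resolved model must admit at least one transversal family of trajectories of dimension $d$.

\begin{assumption}\label{ass:ref}
Let $d'=\lceil d\rceil$. There are $\phi_0$ with $\|\phi_0\|_{C^s}<\infty$ and a $C^s$ map $\zeta:\R^{d'}\to\R^m$ such that $(t,\xi)\mapsto\Pi\Phi_t^{\phi_0}(\zeta(\xi))$ is injective, with injective differential, on $[0,T+\tau]\times[0,1]^{d'}$.
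\end{assumption}

This holds for \eqref{eq:bench}. By the inverse function theorem, it also holds for short horizons whenever $\Pi f\not\equiv0$ and $m-n\ge d'+1$. Constants may now depend on $\phi_0$ and $\zeta$.

\begin{theorem}\label{thm:minimax}
Let Assumption~\ref{ass:ref} hold, let $\Lambda$ be sufficiently large, and put $\kappa=\max\{d/s,(d+1)/(s+1)\}$. There is $\eps_0>0$ such that, for all $\delta>0$, $N\ge3$ and $0<\eps\le\eps_0$,
\begin{equation}\label{eq:minimax}
c\min\Big\{1,\frac{\eps^{-\kappa}}N\Big\}\le\overline{\mathcal R}{}_N^{\post}(\eps)\le\mathcal R_N^{\post}(\eps)\le CN^\delta\,\frac{\eps^{-\kappa}}N .
\end{equation}
The upper bound is attained by Algorithm~\ref{alg}.
\end{theorem}

The difficulty in the lower bound is that the observations are exact. A brief perturbation of the unresolved model is generally revealed by any later snapshot of the same trajectory. We need two perturbations whose trajectories separate and then merge exactly, for an arbitrary nonlinear $f$. We find them with the Borsuk--Ulam theorem~\cite{Matousek}: a continuous map from the sphere $\mathbb S^m$ to $\R^m$ takes the same value at some pair of antipodal points.

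\begin{proof}
For the upper bound, apply Theorem~\ref{thm:upper} with tolerance $\eps/(CN^\delta)$ and then rename $\delta$. The tolerance can be met by \eqref{eq:real}. To make the estimator measurable, fix a sequence that is dense in $\cH$ for locally uniform convergence. Take its first member $\phi$ for which $\inf_F\DS(\phi,F)$ is strictly below the tolerance. This is an open condition on the data, and members close to $\phi^*$ satisfy it. The middle inequality is trivial. We turn to the lower bound.

\emph{Step 1: perturbations.} By Assumption~\ref{ass:ref} and a partition of unity, there are compactly supported $C^s$ maps $\mathsf t,\mathsf q,h_0$ on $(\ran B)^\perp$ such that
\[
\mathsf t(x)=t,\quad\mathsf q(x)=\xi,\quad h_0(x)=v\qquad\text{when }(x,v)=\Phi^{\phi_0}_t(\zeta(\xi)),
\]
for all $(t,\xi)\in[0,T+\tau]\times[0,1]^{d'}$. Let $\Xi\subset[0,1]^{d'}$ be a product of $d'$ copies of a self-similar Cantor set of dimension $d/d'$, or the whole cube if $d=d'$. Its covering numbers are at most $Cr^{-d}$. For small $r$ it contains $r$-separated points $\xi_0,\dots,\xi_J$ with $J\ge cr^{-d}$.

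Let $0\le\theta\le1$ be smooth, equal to $1$ on $\{|\xi|\le1/4\}$ and supported in $\{|\xi|<1/2\}$. The functions $\theta_j(x)=\theta((\mathsf q(x)-\xi_j)/r)$ have disjoint supports. Let $\chi_0,\dots,\chi_m$ be smooth functions with values in $[0,1]$ and disjoint compact supports in $(0,1)$, each equal to $1$ on some interval. Fix a unit vector $y_0$ and a duration $\sigma\in[r,T]$. For $a\in\mathbb S^m$ and $1\le j\le J$, put
\[
\psi_{j,a}(u)=c_0r^s\,\theta_j(x)\sum_{i=0}^ma_i\chi_i(\mathsf t(x)/\sigma)\,y_0 .
\]
Any sum $\psi=\sum_j\psi_{j,a^j}$ satisfies $\|\psi\|_{C^s}\le C$ and $|\psi|\le c_0r^s$.

By Gronwall's inequality, the trajectory of $\phi_0+\psi$ from $\zeta(\xi_j)$ stays within $Cc_0r^s\le Cc_0r$ of the unperturbed one up to time $T+\tau$. We fix $c_0$ small, independently of $r$ and $\sigma$, so that along this trajectory:
\begin{enumerate}
\item[(a)] $\theta_j=1$, and all the other $\theta_{j'}$ vanish;
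\item[(b)] $\psi=0$ for $t\ge\sigma$;
\item[(c)] if $j\ge1$, then for each $i$ we have $\psi=c_0r^sa_i^jy_0$ on a time interval $I_i\subset[0,\sigma]$ of length $c\sigma$ that does not depend on $a^j$;
\item[(d)] $\frac{d}{dt}\mathsf t(x(t))\ge1/2$.
\end{enumerate}
Here (b) and (c) follow from $|\mathsf t(x(t))-t|\le Cc_0\sigma$. For (d), the derivative is $D\mathsf t(x)\Pi f(u)$, a uniformly continuous function of $u$ that equals $1$ on the unperturbed trajectories.

\emph{Step 2: trajectories that separate and merge.} By (a), the trajectory from $\zeta(\xi_j)$ depends only on $a^j$. Its value at time $\sigma$ is a continuous function of $a^j\in\mathbb S^m$. By the Borsuk--Ulam theorem we can fix $a^j$ so that the trajectories $u_j^\pm$ belonging to $\pm a^j$ agree at time $\sigma$. By (b), they and their labels agree at all later times.

Let $e=u_j^+-u_j^-$. Choose $i$ with $|a_i^j|\ge(m+1)^{-1/2}$. By (c),
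\[
|\dot e-2c_0r^sa_i^jBy_0|\le C|e|\qquad\text{on }I_i .
\]
Integration over $I_i$ gives the first inequality below, and Gronwall's inequality gives the second:
\begin{equation}\label{eq:sep}
c\,\sigma r^s\le\max_{[0,\sigma]}|e|\le C\sigma r^s .
\end{equation}

\emph{Step 3: the perturbed systems belong to $\mathcal C$.} For $\omega\in\{\pm1\}^J$, let $\phi_\omega=\phi_0+\sum_j\psi_{j,\omega_ja^j}$. Write $(x_j(t),v_j(t))$ for its trajectory from $\zeta(\xi_j)$. By (d), the formula
\[
\gamma_j\big(\mathsf t(x_j(t))\big)=v_j(t)-h_0(x_j(t)),\qquad0\le t\le T+\tau,
\]
defines a function with bounded $C^s$ norm on an interval of length at least $T/2$. It satisfies $|\gamma_j|\le Cr^s$, so \eqref{eq:LK} gives $|\gamma_j^{(b)}|\le Cr^{s-b}$ for $0\le b\le s$. Extend $\gamma_j$ past each endpoint by its Taylor polynomial of degree $s$, multiplied by a cutoff at scale $r$. This preserves these bounds. By the Leibniz rule,
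\[
h(x)=h_0(x)+\sum_{j=1}^J\gamma_j(\mathsf t(x))\,\theta_j(x)
\]
has $\|h\|_{C^s}\le C$. The indicator $|v-h(x)|$ vanishes on the trajectories from $\zeta(\xi_0),\dots,\zeta(\xi_J)$. Hence, for large $\Lambda$, we have $(\phi_\omega,\rho_0)\in\mathcal C$ for every $\rho_0$ supported on these points.

\emph{Step 4: testing.} Let $\eta=\min\{1,JT/(2N\sigma)\}$. Let $\rho_0$ give mass $\eta/J$ to each $\zeta(\xi_j)$ with $j\ge1$, and the remaining mass to $\zeta(\xi_0)$. Draw $\omega$ uniformly. For each $j\ge1$, the probability that some sample has $z_i=\zeta(\xi_j)$ and $t_i<\sigma$ is at most $N\eta\sigma/(JT)\le1/2$. If there is no such sample, changing $\omega_j$ leaves all of $(t_i,z_i,u_i,y_i)_{i\le N}$ unchanged. By \eqref{eq:sep}, the error at $\zeta(\xi_j)$ then exceeds $c\sigma r^s$ for at least one of the two values of $\omega_j$. Averaging over $\omega$, every estimator satisfies
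\begin{equation}\label{eq:test}
\mathbb P\big(E_{\post}(z)>c\sigma r^s\big)\ge\frac\eta4\ge c\min\Big\{1,\frac1{N\sigma r^d}\Big\}.
\end{equation}
The choice $\sigma=T$, $r=C\eps^{1/s}$ gives the exponent $d/s$. The choice $\sigma=r=C\eps^{1/(s+1)}$ gives the exponent $(d+1)/(s+1)$.
\end{proof}

We next compare with two baselines, ordinary least squares and the tangent-space regularized loss of~\cite{ZL}. Both evaluate the surrogate only at the snapshots. Neither has a guarantee like Theorem~\ref{thm:upper} for all of its minimizers.

\begin{proposition}\label{prop:ols}
Consider \eqref{eq:bench} with $h=0$ and $\Lambda$ large, and let $e_v$ be the exact unit normal to the data manifold $\{v=0\}$. For every sample there is $\wh\phi\in\cH$ such that, for all $\lambda\ge0$,
\[
\sum_{i=1}^N\Big(|y_i-\wh\phi(u_i)|^2+\lambda\big(e_v^TL(u_i,\wh\phi(u_i))\big)^2\Big)=0,
\qquad\text{yet}\qquad
\rho_0\big(E_{\post}\ge cN^{-s/(d+1)}\big)\ge c .
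\]
\end{proposition}

\begin{proof}
Divide $[0,1]^{d+1}$ into cubes of side $r=1/\lceil(2N)^{1/(d+1)}\rceil$. At least half of them have no $(t_i,\xi_i)$ in their interior. Fix a nonzero smooth bump with values in $[0,1]$, supported in the open unit cube. Let $\wh\phi(a,\xi)$ be $r^s$ times the sum of its rescaled copies on the empty cubes. Both terms of the loss vanish. The error $E_{\post}=\int_0^1\wh\phi(a,\xi)\,da$ is at most $r^s$ and has mean at least $cr^s$, which proves the claim.
\end{proof}

The exponent $s/(d+1)$ is strictly smaller than the exponent in \eqref{eq:rate}. For example, when $s=d=2$ the two guarantees are $N^{-2/3}$ and $N^{-1+o(1)}$.

\subsection{The value of labels in different dimensions}

For the a priori error, the answer depends on how the dimension compares with the smoothness.

\begin{theorem}\label{thm:prior}
Under the hypotheses of Theorem~\ref{thm:minimax}, put $\kappa_0=(d+1)/s$. For sufficiently small $\eps$ the following hold.
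\begin{enumerate}
\item[(i)] With exact labels, $c\min\{1,\eps^{-\kappa_0}/N\}\le\overline{\mathcal R}{}_N^{\prior}(\eps)\le CN^{\delta-1}\eps^{-\kappa_0}$.
\item[(ii)] If $d\le s$, the same bounds hold for $\mathcal R_N^{\prior}(\eps)$.
\item[(iii)] If $d>s$ is an integer, let $\beta=(d-s)/(d+2s)$. For the resolved model \eqref{eq:bench}, we have $\mathcal R_N^{\prior}(\eps)\ge c$ whenever $N\le c\,\eps^{-\kappa_0-\beta/s}$.
\end{enumerate}
\end{theorem}

In case (iii), labels reduce the sample size needed to identify the unresolved model by a polynomial factor. By Theorem~\ref{thm:minimax}, they still do not change the exponent for the simulation.

\begin{proof}
(i) Choose $\wh\phi\in\cH$ that fits all labels to within $\eps'=\eps/(CN^\delta)$. Apply Lemma~\ref{lem:samp}, with tolerance $\eps'$ and $k=\bar s=s$, to $g(t,z)=B(\wh\phi-\phi^*)(\Phi_{Tt}(z))$. This gives the upper bound after renaming $\delta$.

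For the lower bound, use the preceding construction with $\sigma=r$. At a time in the interval $I_i$ of Step~2, the labels along $u_j^+$ and $u_j^-$ differ by at least $cr^s-Cr^{s+1}$, by (c) and \eqref{eq:sep}. The values of any $\wh\phi\in\cH$ at these two states differ by at most $Cr^{s+1}$. For small $r$, Step~4 therefore gives \eqref{eq:test} for the event $E_{\prior}(z)>cr^s$. Take $r=C\eps^{1/s}$.

(ii) Theorem~\ref{thm:upper} with tolerance $(\eps/(CN^\delta))^{(s+1)/s}$ gives the exponent $\kappa(s+1)/s$. This equals $\kappa_0$ when $d\le s$. The lower bound follows from (i).

(iii) Let $1/\sigma$ be a large integer and define $r$ by $r^s=\sigma^{s+1-\beta}$. Divide $[0,\sigma]\times[0,1]^d$ into cubes $b_j$ of side $\sigma$. Let $\chi_j(a,\xi)$ be the copy on $b_j$ of the bump used in Proposition~\ref{prop:ols}. Cover $[0,1]^d$ by a grid of cubes $Q$ of side $r$. Let $\theta_Q(\xi)$ be rescaled copies of one smooth function, equal to $1$ on $Q$ and supported in the tripled cube. Put
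\[
h(a,\xi)=\sigma^{s+1}\sum_j\omega_j\chi_j(a,\xi)+r^s\sum_Q\eta_Q\theta_Q(\xi),
\]
where the $\omega_j$ are uniform signs, the $\eta_Q$ are uniform on $[-1,1]$, and all are independent. Both $h$ and $\phi^*=\partial_ah$ are bounded in $C^s$, so the system belongs to $\mathcal C$ for large $\Lambda$.

Fix $j$. The expected number of samples in $b_j$ is $\nu=N\sigma^{d+1}$. The probability that one of them has its $\xi$-coordinate within $2r$ of that of another sample, in the maximum norm, is at most $\nu N(4r)^d$. Outside this event, each observation in $b_j$ contains a term $r^s\eta_Q$ that enters no other observation. Changing $\omega_j$ shifts each of these observations by at most $2\sigma^{s+1}$, at a cost of at most $\sigma^{s+1}r^{-s}$ in total variation. The two laws of the data given $\omega_j=\pm1$ are therefore at total variation distance at most
\[
\nu N(4r)^d+\nu\sigma^{s+1}r^{-s}=4^d\big(N\sigma^{d+1+\beta}\big)^2+N\sigma^{d+1+\beta},
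\]
where we used $\beta(d+2s)=d-s$. If $N\le c\sigma^{-d-1-\beta}$, this is at most $1/2$. Every test of $\omega_j$ then errs with probability at least $1/4$.

For a fixed positive fraction of the points $\xi$, there is a nonrandom $t$ such that $(t,\xi)\in b_j$ for some $j$ and $\phi^*(t,\xi)=\omega_j\varphi$, where $\varphi$ is nonrandom and $|\varphi|\ge c\sigma^s$. Since $\beta<1$, we have $\|h\|_\infty=o(\sigma^s)$, and so
\[
\wh\phi(t,\xi,h(t,\xi))=\wh\phi(t,\xi,0)+o(\sigma^s)
\]
uniformly over $\cH$. The sign of $\varphi\,\wh\phi(t,\xi,0)$ is a test of $\omega_j$, and $E_{\prior}\ge c\sigma^s$ whenever this test errs. Taking $\sigma$ of order $\eps^{1/s}$ completes the proof.
\end{proof}

\section{Conclusion}

When the unresolved term acts transversally to the data manifold, the distribution shift is a sufficient training objective for a nonlinear hybrid simulation. Minimizing it along short rollouts from unordered snapshots attains the minimax exponent of the trajectory error, and exact labels cannot improve that exponent. For the unresolved model itself, the same is true when $d\le s$ and can fail when $d>s$.

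These are statistical results on a fixed horizon, for snapshots that are exact or accurate to the target tolerance. The constants grow with $T$, and the bounds in \eqref{eq:minimax} match only up to $N^\delta$. We have not analyzed the optimization in Algorithm~\ref{alg} or tested it numerically. For the benchmark with $d>s$, we have shown that the label-free a priori exponent lies between $\kappa_0+\frac{d-s}{s(d+2s)}$ and $\kappa_0+\frac{d-s}{s^2}$. Its exact value remains open.

\begin{thebibliography}{99}\small
\bibitem{AL} E.~Aamari and C.~Levrard, \emph{Nonasymptotic rates for manifold, tangent space and curvature estimation}, Ann. Statist., 47 (2019), pp.~177--204.
\bibitem{Occam} A.~Blumer, A.~Ehrenfeucht, D.~Haussler, and M.~K. Warmuth, \emph{Occam's razor}, Inform. Process. Lett., 24 (1987), pp.~377--380.
\bibitem{BMY} J.~Botvinick-Greenhouse, R.~Martin, and Y.~Yang, \emph{Learning dynamics on invariant measures using PDE-constrained optimization}, Chaos, 33 (2023).
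\bibitem{CDGZ} Y.~Chen, S.~Das, W.~Guo, and X.~Zhong, \emph{Physics-informed machine learning for reconstruction of dynamical systems with invariant measure score matching}, arXiv:2601.12675, 2026.
\bibitem{DV} J.~Dunagan and S.~Vempala, \emph{Optimal outlier removal in high-dimensional spaces}, J. Comput. System Sci., 68 (2004), pp.~335--373.
\bibitem{Heinrich} S.~Heinrich and E.~Sindambiwe, \emph{Monte Carlo complexity of parametric integration}, J. Complexity, 15 (1999), pp.~317--341.
\bibitem{Henneuse} H.~Henneuse, \emph{On vector field reconstruction from noisy ODE in high ambient dimension}, arXiv:2503.08355, 2025.
\bibitem{HS} T.-K. Huang and J.~Schneider, \emph{Learning linear dynamical systems without sequence information}, in ICML, 2009.
\bibitem{Marshall} N.~F. Marshall, \emph{Randomized mixed H\"older function approximation in higher-dimensions}, arXiv:1910.04201, 2019.
\bibitem{Matousek} J.~Matou\v{s}ek, \emph{Using the Borsuk--Ulam Theorem}, Springer, 2003.
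\bibitem{Raj} N.~Rajaraman, L.~F. Yang, J.~Jiao, and K.~Ramchandran, \emph{Toward the fundamental limits of imitation learning}, arXiv:2009.05990, 2020.
\bibitem{Schotz} C.~Sch\"otz, \emph{Nonparametric estimation of ordinary differential equations: Snake and Stubble}, arXiv:2407.14989, 2024.
\bibitem{Smolyak} S.~A. Smolyak, \emph{Quadrature and interpolation formulas for tensor products of certain classes of functions}, Soviet Math. Dokl., 4 (1963), pp.~240--243.
\bibitem{Sun} W.~Sun, A.~Vemula, B.~Boots, and J.~A. Bagnell, \emph{Provably efficient imitation learning from observation alone}, in ICML, 2019.
\bibitem{Tompson} J.~Tompson, K.~Schlachter, P.~Sprechmann, and K.~Perlin, \emph{Accelerating Eulerian fluid simulation with convolutional networks}, in ICML, 2017.
\bibitem{RED} R.~Wang, C.~Ciliberto, P.~V. Amadori, and Y.~Demiris, \emph{Random expert distillation: Imitation learning via expert policy support estimation}, in ICML, 2019.
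\bibitem{Wonham} W.~M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd ed., Springer, 1985.
\bibitem{Zeng} Z.~Zeng, P.~Hu, C.~Bao, Y.~Zhu, and Z.~Shi, \emph{Reconstruction of dynamical systems from data without time labels}, arXiv:2312.04038, 2023.
\bibitem{ZL} J.~Zhao and Q.~Li, \emph{Mitigating distribution shift in machine learning-augmented hybrid simulation}, arXiv:2401.09259, 2024.
\end{thebibliography}

\appendix
\section{Auxiliary results}\label{app}

We prove Lemma~\ref{lem:samp}. The decomposition in Step~1 is of sparse-grid type~\cite{Smolyak}. Related decompositions are used for parametric integration in~\cite{Heinrich} and for $L^2$ recovery from uniform random samples in~\cite{Marshall}. Step~2 adapts the outlier removal argument of Dunagan and Vempala~\cite{DV}, and it is what allows an arbitrary $\rho_0$. The union bound in Step~4 is the Occam argument of~\cite{Occam}, applied at every amplitude.

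\begin{proof}[Proof of Lemma~\ref{lem:samp}]
After increasing $\eps$ by a bounded factor, we may assume $\eps=2^{-J\bar s}$ for an integer $J\ge0$. If $\eps^{-\bar\kappa}>N$, take $W'=\emptyset$. Otherwise $J+1\le C\ell$, where $\ell=\log N$. Fix $q\ge1$ with $1/q<\delta$.

\emph{Step 1: decomposition.} Let $P_j$ be the $L^2[0,1)$ projection onto the functions that are polynomials of degree less than $\bar s$ on each dyadic interval of length $2^{-j}$. Put $\Delta_0=P_0$ and $\Delta_j=P_j-P_{j-1}$, acting on the variable $t$. These operators are bounded on $L^q$ and $L^\infty$, uniformly in $j$. Moreover, $\|\varphi-P_j\varphi\|_\infty\le C2^{-ja}\|\varphi^{(a)}\|_\infty$ for $0\le a\le\bar s$. By \eqref{eq:mixed},
\begin{equation}\label{eq:levels}
\Big|g-\sum_{j=0}^J\Delta_jg\Big|\le C\eps,\qquad|\partial_z^\alpha\Delta_jg|\le C2^{-j(\bar s-k)}\quad(|\alpha|\le k).
\end{equation}

For $0\le j\le J$, put $r_j=(\eps2^{j(\bar s-k)})^{1/k}\le1$. Partition $W$ into at most $\Lambda r_j^{-d}$ nonempty Borel \emph{cells} $Q$ of level $j$, each contained in a ball $U_Q\subset\Omega$ of radius $r_j$. A \emph{box} of level $j$ is a product $b=I\times Q$ of a half-open dyadic interval of length $2^{-j}$ and a cell of level $j$. The sequence $2^jr_j^{-d}$ is geometric, with end values $\eps^{-d/k}$ and $\eps^{-(d+1)/\bar s}$. Hence the total number of boxes is at most
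\begin{equation}\label{eq:count}
\sum_{j=0}^J\Lambda2^jr_j^{-d}\le C\ell\,\eps^{-\bar\kappa}.
\end{equation}

Let $Y$ be the space of $\R^m$-valued polynomials of degree less than $\bar s$ on $[0,1]$, with the supremum norm. Let $\mathcal P$ be the space of $Y$-valued polynomials in $z$ of degree less than $k$. Its dimension $D$ is a constant. On $\mathcal P$ we use the norms $|p|_Q=\max_{z\in U_Q}\|p(z)\|_Y$.

For a box $b=I\times Q$ of level $j$, restrict $\Delta_jg(\cdot,z)$ to $I$ and rescale $I$ to the unit interval. This gives an element $g_b(z)\in Y$. Let $p_b\in\mathcal P$ be the Taylor polynomial of $g_b$ at the center of $U_Q$. By \eqref{eq:levels} and the choice of $r_j$,
\begin{equation}\label{eq:taylor}
\|g_b(z)-p_b(z)\|_Y\le C_0\eps\quad(z\in U_Q),\qquad|p_b|_Q\le C_0,
\end{equation}
for some constant $C_0\ge1$.

\emph{Step 2: the exceptional set.} Let $w>0$ be a number to be chosen in Step~5. No constant below depends on $w$. Start with $W'=W$. For the current set $W'$, define the norms
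\[
\|p\|_Q=\max\Big\{\sup_{z\in Q\cap W'}\|p(z)\|_Y,\ \eps|p|_Q\Big\},
\]
where an empty supremum is zero. We want the following property for every cell $Q$, of level $j$ say, and every nonzero $p\in\mathcal P$:
\begin{equation}\label{eq:mass}
\|p\|_Q\ge2\eps|p|_Q\quad\Longrightarrow\quad\rho_0\big\{z\in Q\cap W':\|p(z)\|_Y>\tfrac12\|p\|_Q\big\}\ge2^jw .
\end{equation}
Whenever it fails for some $Q$ and $p$, we remove the displayed set from $W'$ and update the norms.

To count the removals, normalize $\|p\|_Q=1$ and let $\mathcal K$ be the unit ball of $\|\cdot\|_Q$ before the removal. The new unit ball contains $\mathcal K$ and $2p$, so it contains $\frac32p+\frac14\mathcal K$. This last set is disjoint from $\mathcal K$, so the volume grows by a factor of at least $1+4^{-D}$. Removals at other cells cannot shrink the ball. The ball always contains the unit ball of $|\cdot|_Q$ and lies in its dilation by $1/\eps$. There are therefore at most $C\ell$ removals at each cell. The process stops at a nonrandom Borel set $W'$ that satisfies \eqref{eq:mass}. By \eqref{eq:count},
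\begin{equation}\label{eq:lost}
\rho_0(W\setminus W')\le C\ell\sum_{j=0}^J\Lambda r_j^{-d}\,2^jw\le C\ell^2w\,\eps^{-\bar\kappa}.
\end{equation}

From now on $\|\cdot\|_Q$ refers to this final set. Let $\mu=dt\otimes\rho_0$ on $[0,1)\times W'$, and let $\|\cdot\|_q$ be the norm of $L^q(\mu)$.

\emph{Step 3: large coefficients force a large norm.} For a box $b=I\times Q$ and integers $a\ge0$, put
\[
\beta_b=\|p_b\|_Q,\qquad\lambda_a=2^{a+2}C_0\eps,\qquad\nu_a=\#\{b:\beta_b>\lambda_a\},\qquad\Sigma=\sum_{b:\,\beta_b>\lambda_0}\beta_b^q .
\]
Suppose $b$ has level $j$ and $\beta_b>\lambda_0$. By \eqref{eq:taylor}, we may apply \eqref{eq:mass} to $p_b$. It follows that $\|g_b(z)\|_Y\ge\beta_b/4$ on a subset of $Q\cap W'$ of mass at least $2^jw$. All norms on $Y$ are equivalent, so $\int_b|\Delta_jg|^q\,d\mu\ge cw\beta_b^q$. The boxes of one level are disjoint, and $\Delta_j$ is bounded on $L^q$. Summing over the boxes gives
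\begin{equation}\label{eq:coef}
w\Sigma\le C\ell\,\|g\|_q^q .
\end{equation}

\emph{Step 4: the sample forces a small norm.} Define
\[
\Gamma g(t,z)=|g(t,z)|-\frac12\int_0^1|g(t',z)|\,dt' .
\]
By Jensen's inequality, the time average of $|g|$ has norm at most $\|g\|_q$. Hence
\begin{equation}\label{eq:absorb}
\|g\|_q\le2\|(\Gamma g)_+\|_q .
\end{equation}

For each cell $Q$, fix an $\eps$-net of $\{|p|_Q\le C_0\}$ in the norm $|\cdot|_Q$, with at most $(C/\eps)^D$ elements. An \emph{atom} is an element of such a net, regarded as a function on one box $I\times Q$ and extended by zero. There are at most $N^C$ atoms, and they do not depend on $g$ or on the sample.

Given $a$, form $g_a$ as follows. For each box with $\beta_b>\lambda_a$ take the atom nearest to $p_b$, and add up these $\nu_a$ atoms. Each point lies in one box of each level. By \eqref{eq:levels} and \eqref{eq:taylor}, we have $|g-g_a|\le C\ell\lambda_a$ on $[0,1)\times W'$. We can therefore choose $C_1$ so that $L_a=C_1\ell\lambda_a$ satisfies
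\[
L_a\ge A\eps\qquad\text{and}\qquad|\Gamma g-\Gamma g_a|\le L_a\quad\text{on }[0,1)\times W'.
\]
Within $[0,1)\times W'$, the set $\{\Gamma g_a>2L_a\}$ contains $\{\Gamma g>3L_a\}$. By \eqref{eq:half}, it contains no sample point. It is empty if $\nu_a=0$, which holds for all $a>C\ell$ because $\beta_b\le C_0$.

For $\nu\ge1$, consider all sets $\{\Gamma g'>2L_a\}\subset[0,1)\times W'$ where $g'$ is a sum of $\nu$ atoms and $a\le C\ell$. There are at most $N^{C\nu}$ of them. A set of $\mu$-measure greater than $C_2\nu\ell/N$ is missed by the sample with probability at most $N^{-C_2\nu/A}$. For large $C_2$, a union bound over these sets and over all $\nu\ge1$ shows that no set of such measure is missed, with probability at least $1-N^{-2}$. On this event, every $g$ that satisfies \eqref{eq:mixed} and \eqref{eq:half} obeys
\[
\mu\{\Gamma g>3L_a\}\le C_2\nu_a\ell/N\qquad\text{for all }a\ge0 .
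\]
Since $\sum_a\lambda_a^q\nu_a\le2\Sigma$, we obtain
\begin{equation}\label{eq:layer}
\|(\Gamma g)_+\|_q^q\le(3L_0)^q+\sum_{a\ge0}(3L_{a+1})^q\,\mu\{\Gamma g>3L_a\}\le C\ell^q\eps^q+\frac{C\ell^{q+1}}N\,\Sigma .
\end{equation}

\emph{Step 5: conclusion.} Combining \eqref{eq:coef}, \eqref{eq:absorb} and \eqref{eq:layer} gives
\[
w\Sigma\le C_3\ell^{q+1}\eps^q+\frac{C_3\ell^{q+2}}N\,\Sigma,
\]
where $C_3$ does not depend on $w$. Choose $w=2C_3\ell^{q+2}/N$. Then $\Sigma\le N\eps^q$, so $\beta_b\le CN^{1/q}\eps$ for every box. By \eqref{eq:levels} and \eqref{eq:taylor},
\[
|g|\le C\ell N^{1/q}\eps\le CN^\delta\eps\qquad\text{on }[0,1)\times W',
\]
and the bound extends to $t=1$ by continuity. Finally, \eqref{eq:lost} gives
\[
\rho_0(W\setminus W')\le C\ell^{q+4}\eps^{-\bar\kappa}/N\le CN^{\delta-1}\eps^{-\bar\kappa}.\qedhere
\]
\end{proof}

\end{document}
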